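\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\va}{\mathbf a}\newcommand{\vc}{\mathbf c}
\newcommand{\vg}{\mathbf g}\newcommand{\vG}{\mathbf G}
\newcommand{\vm}{\mathbf m}\newcommand{\vo}{\mathbf o}
\newcommand{\vq}{\mathbf q}\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}\newcommand{\vz}{\mathbf z}
\newcommand{\vxi}{\boldsymbol\xi}

\title{Regression with Similarity Functions:\\ Fewer Landmarks and Fewer Labels}
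\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real-valued regression when the learner sees the data only through a bounded, possibly indefinite, similarity function. Kar and Jain showed that if this function is $(\eps_0,B)$-good for the $\eps$-insensitive loss, then absolute error $\eps_0+\eps+\eps_1$ can be reached with $O(B^2/\eps_1^2)$ landmarks and as many labels. We reach the same error, under the same hypothesis, with fewer resources. For $\eps_1\le\eps\le B$, we show that the labeled sample complexity is $\frac{B^2}{\eps_1^2}\min\{1,\frac{\eps_0+\eps_1}{\eps}\}$ up to a logarithmic factor. When $\eps_0\le\eps_1$, one pass of stochastic gradient descent succeeds with $\tilde O(B^2/(\eps\eps_1))$ labels and as many landmarks, a quadratic improvement in $1/\eps_1$ for both. We prove that the norm-constrained learners used so far cannot achieve this. We also learn a sparse predictor that keeps only $O(\frac{B^2}{\eps^2}\log\frac{2\eps}{\eps_1})$ landmarks. This is an exponential improvement in $1/\eps_1$, and it is optimal up to a constant even among nonlinear predictors.
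\end{abstract}

\section{Introduction}
This paper determines how many landmarks and labels are needed for regression with a good similarity function. Balcan and Blum \cite{BB} showed that a similarity function can support classification without being positive semi-definite (PSD). One represents each point by its similarities to a few random \emph{landmarks} and learns a linear predictor in that representation. Kar and Jain \cite{KJ} carried this method over to general supervised learning.

Their main utility theorem \cite[Theorem 5]{KJ} concerns regression. Suppose that some average of similarities, with weights bounded by $B$, has $\eps$-insensitive loss at most $\eps_0$. Then absolute error $\eps_0+\eps+\eps_1$ is attained with probability $1-\delta$, using $O(B^2\eps_1^{-2}\log\frac1\delta)$ landmarks and as many labels. Their proof finds a predictor with $\eps$-insensitive loss $\eps_0+\eps_1$ and adds $\eps$ at the end.

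We make use of the room that this last step leaves. The guarantee charges at least $\eps$ for every point, even one that is predicted perfectly. A small perturbation of the prediction is therefore free when the residual is near zero. Elsewhere the absolute loss is locally linear, so a perturbation with mean zero costs nothing on average. Thus a learner can tolerate noise of size comparable to $\eps$, rather than $\eps_1$, as long as the noise is unbiased. The main difficulty is to design a training procedure whose statistical error has this form.

The table summarizes the results for $\eps_1\le\eps\le B$ and constant $\delta$. All rows have the same hypothesis and the same error guarantee.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
& Landmarks in the predictor & Labels\\ \hline
Kar and Jain \cite{KJ} & $O\big(\frac{B^2}{\eps_1^2}\big)$ & $O\big(\frac{B^2}{\eps_1^2}\big)$\\ \hline
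Theorem~\ref{thm:main} & $\tilde O\big(\frac{B^2}{\eps\eps_1}\big)$ & $\tilde O\big(\frac{B^2}{\eps_1^2}\min\{1,\frac{\eps_0+\eps_1}{\eps}\}\big)$\\ \hline
Theorem~\ref{thm:sparse} & $O\big(\frac{B^2}{\eps^2}\log\frac{2\eps}{\eps_1}\big)$ & $\tilde O\big(\frac{B^2}{\eps_1^2}\big)$\\ \hline
\end{tabular}
\end{center}

We also prove lower bounds. The label bound in the second row is optimal up to a logarithm, and the landmark bound in the third row is optimal up to a constant. For $\eps_0=0$, the product of the two entries in the second row is optimal, up to logarithms, for linear predictors on random landmarks. Finally, the algorithm of \cite{KJ} needs $\Omega(B^2/\eps_1^2)$ labels even when $\eps_0=0$, so the improvement requires a different algorithm.

\medskip\noindent{\bf Related Work}: Three lines of work are close to ours. a) Landmarks are a form of random features \cite{RR}. For Lipschitz losses, the general bounds ask for about $\eps_1^{-2}$ features and labels \cite{RR,LTOS}. Better bounds are known for the squared loss \cite{RuRo,Wang}, and for Lipschitz losses under further conditions on the target, the spectrum or the noise \cite{Li,WF}. We impose no such conditions, and our benchmark is the one in \cite{KJ} rather than the best absolute loss in the class. b) Rates faster than $n^{-1/2}$ are known for smooth losses with small optimal risk \cite{SST}, for averaged stochastic gradient descent on least squares \cite{BM}, and for improper logistic regression \cite{FKLMS}. Our loss is not smooth and its optimal value can be of order $\eps$. We borrow from the analysis of averaging \cite{PJ,BM} the ideas of splitting off a linear noise process and of summing its recursion. c) Sparsification by sampling is due to Maurey \cite{Pis}. In classification, a margin makes the number of samples logarithmic in the accuracy \cite{SFBL,BB}, and the gap between the hinge and zero-one losses was used for sparsification in \cite{CSS}. For regression, \cite{JSBH} shows that random projections preserve a slightly wider tube. Our sparse upper bound is an analogue of these arguments in which nothing is paid for widening the tube.

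\section{Problem formulation and Preliminaries}
We are given a distribution $\D$ on a domain $\X$, a target $y:\X\to\R$, and a similarity function $K:\X\times\X\to[-1,1]$. The risk of a hypothesis is $R(\hat f)=\E_{x\sim\D}|\hat f(x)-y(x)|$. We write $\ell_\eps(u)=(|u|-\eps)_+$ for the $\eps$-insensitive loss, and $[u]_c$ for the point of $[-c,c]$ nearest to $u$. We set $\sgn(0)=1$. Norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line.

\begin{defn}[Good similarity function \cite{KJ}]\label{def:good}
We call $K$ \emph{$(\eps_0,B)$-good} if there is a weight function $w:\X\to[-B,B]$ for which $f(x)=\E_{x'\sim\D}[w(x')K(x,x')]$ satisfies $\E\,\ell_\eps(f(x)-y(x))\le\eps_0$.
\end{defn}

\begin{defn}[Utility, after \cite{KJ}]
A learner is \emph{$(\eps_1,\delta)$-successful} if, whenever $K$ is $(\eps_0,B)$-good, its output satisfies $R(\hat f)\le\eps_0+\eps+\eps_1$ with probability at least $1-\delta$. The learner knows the parameters and receives independent labeled and unlabeled samples from $\D$.
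\end{defn}

Since the goodness criterion is unchanged, the admissibility results of \cite{KJ} are unaffected, and we need only discuss utility.

\subsection{Utility}
Dividing $y,w,B,\eps_0,\eps_1$ by $\eps$ reduces every case with $\eps>0$ to $\eps=1$. Algorithm~\ref{alg} is stated in these units. Its update direction at prediction $p$ and label $y$ is
\[
\Gamma(p,y)=(1-\theta)\sgn(p-y)+\theta\,[p-y]_3+10\sgn(p)\ind{|p|>M}.
\]
The first two terms come from a mixture of the absolute loss and a Huber loss. The third pushes back predictions that are out of range. The weight vector itself is unconstrained.

\begin{algorithm}[ht]
\caption{Regression on landmarks with large steps (in units where $\eps=1$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Labeled points $(x_1,y_1),\dots,(x_n,y_n)$ and parameters $d,\theta,\eta,M$.
\STATE Draw landmarks $x'_1,\dots,x'_d$ from $\D$, and let $\Psi(x)=d^{-1/2}(K(x,x'_1),\dots,K(x,x'_d))$.
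\STATE Let $\vz_t=\Psi(x_t)$ for $t=1,\dots,n$.
\STATE Let $\vw_1=\mathbf 0$ and $\vw_{t+1}=\vw_t-\eta\,\Gamma(\ip{\vw_t}{\vz_t},y_t)\,\vz_t$ for $t=1,\dots,n$.\label{step:sgd}
\RETURN $x\mapsto\ip{\bar\vw}{\Psi(x)}$, where $\bar\vw=\frac1n\sum_{t=1}^n\vw_t$.
\end{algorithmic}
\end{algorithm}

The analysis has two steps, which are linked by the functions
\[
\Lambda(u)=\min\big\{(|u|-1)^2,\ \big||u|-1\big|\big\},\qquad
\psi(u)=|u|+\tfrac18\ind{|u|<\tfrac12}+25\theta\Lambda(u).
\]
First, Lemma~\ref{lem:land} in Appendix~\ref{app:supp} shows that the landmarked space contains a predictor with small $\psi$-loss. Second, the following dimension-free theorem shows that Step~\ref{step:sgd} competes with that predictor.

\begin{thm}\label{thm:sgd}
Let $(\vz_t,y_t)$, $t\le n$, be independent copies of $(\vz,y)$, where $\vz$ lies in the unit ball of a separable Hilbert space and $\E|y|<\infty$. Fix a vector $\va$ with $\|\va\|\le M-1$. Let $0<\theta\le1/200$ and $0<\eta\le10^{-6}\theta/\log(20n/\delta)$. With probability at least $1-\delta$, the average of the iterates in Step~\ref{step:sgd} satisfies
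\[
\E|\ip{\bar\vw}{\vz}-y|\le\E\,\psi(\ip{\va}{\vz}-y)+\frac{CM^2}{\eta n}.
\]
\end{thm}

The usual analysis of stochastic gradient descent adds a term of order $\eta$, which forces a small step size. Here that term is absent. The iterates do accumulate a noise vector of large norm, but the Huber term keeps its inner product with a fresh point small. The proof compares the iterates with $\va$ plus this noise vector.

\section{Applications}
We now state the consequences for regression and for sparse regression. The proofs are in the supplementary material. Throughout, $\delta\in(0,1)$ and $\mathsf L=\log\frac{2B}{\eps_1\delta}$.

\subsection{Real-valued Regression}
Our main theorem has a parameter $\zeta$ that trades labels for landmarks.

\begin{thm}\label{thm:main}
Let $\eps_0\ge0$ and $0<\eps_1\le\eps\le B$. For every $\zeta$ with $\min\{\eps_0+\eps_1,\eps\}\le\zeta\le\eps$, there is an $(\eps_1,\delta)$-successful learner that outputs a linear predictor on $d$ random landmarks and uses $n$ labels, where
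\[
d=O\Big(\Big(\frac{B^2}{\eps\zeta}+\frac{B}{\eps_1}\Big)\mathsf L\Big)=O\Big(\frac{B^2}{\eps\eps_1}\,\mathsf L\Big),
\qquad
n=O\Big(\frac{B^2\zeta}{\eps\eps_1^2}\,\mathsf L\Big).
\]
For $\eps_0\le\eps$ the learner is Algorithm~\ref{alg}.
\end{thm}

For $\eps_0\le\eps_1$ and the smallest $\zeta$, both $n$ and $d$ are $\tilde O(B^2/(\eps\eps_1))$. The number $nd$ of similarity evaluations in training then falls from order $B^4/\eps_1^4$ to $\tilde O(B^4/(\eps^2\eps_1^2))$. The next result shows that these bounds are tight up to logarithms.

\begin{thm}\label{thm:lower}
Let $0<24\eps_1\le\eps\le B/12$, and consider an $(\eps_1,1/20)$-successful learner that uses $n$ labels. The following hold even if $K$ is symmetric and the learner knows $K$ and $\D$.
\begin{enumerate}
\item For every $\eps_0\ge0$, we have $n=\Omega\big(\frac{B^2}{\eps_1^2}\min\{1,\frac{\eps_0+\eps_1}{\eps}\}\big)$.
\item Let $\eps_0=0$, and suppose that the output is $\ip{\va}{\Psi(\cdot)}$ for $d$ random landmarks. Then $nd=\Omega\big(\frac{B^4}{\eps^2\eps_1^2}\big)$. If in addition $\|\va\|\le\rho$ always holds, then $n=\Omega\big(\frac{B^4}{\rho^2\eps_1^2}\big)$.
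\end{enumerate}
\end{thm}

The algorithm of \cite{KJ} has $\rho=B$, so it needs $\Omega(B^2/\eps_1^2)$ labels however many landmarks it draws. Since Theorem~\ref{thm:sgd} is dimension-free, it also improves the standard $O(1/(\gamma^2\eps_1^2))$ label bound for good PSD kernels.

\begin{cor}\label{cor:psd}
Let $K$ be PSD with a separable RKHS that contains a function of norm at most $1/\gamma$ and $\eps$-insensitive loss at most $\eps_0$. If $\eps_0,\eps_1\le\eps\le1/\gamma$, then risk $\eps_0+\eps+\eps_1$ is attained with probability $1-\delta$ from $O\big(\frac{\eps_0+\eps_1}{\gamma^2\eps\eps_1^2}\log\frac{2}{\gamma\eps_1\delta}\big)$ labels.
\end{cor}

\subsection{Sparse regression models}
The cost of a prediction is the number of landmarks that the predictor keeps. The greedy selection analyzed in \cite[Appendix D]{KJ} keeps $O(B^2/\eps_1^2)$ of them. In fact a logarithmic dependence on $\eps_1$ is sufficient and necessary.

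\begin{thm}\label{thm:sparse}
Let $\eps_0\ge0$ and $0<\eps_1\le\eps\le B$. There is an $(\eps_1,\delta)$-successful learner that uses $O\big((\frac{B^2}{\eps^2}+\frac B{\eps_1})\mathsf L\big)$ unlabeled points and $O\big(\frac{B^2}{\eps_1^2}\mathsf L\big)$ labels, and outputs a linear predictor on at most
\[
\Big\lceil\frac{32B^2}{\eps^2}\log\frac{8\eps}{\eps_1}\Big\rceil
\]
of the unlabeled points. Moreover, if $24\eps_1\le\eps\le B/12$, there is an instance with a symmetric $(\eps_0,B)$-good $K$ on which the following holds. If a hypothesis $F(K(\cdot,x'_1),\dots,K(\cdot,x'_k))$, with $F$ and the landmarks arbitrary, has risk at most $\eps_0+\eps+\eps_1$, then
\[
k\ge\frac{B^2}{108\eps^2}\log\frac{\eps}{12\eps_1}.
\]
\end{thm}

All our gains require $\eps$ to be large compared with $\eps_1$, and in general this cannot be avoided. Suppose that $0\le\eps\le24\eps_1\le\min\{\eps_0,B/12\}$. An instance that is good with tube width $24\eps_1$ and loss $\eps_0+\eps-24\eps_1$ is also good with width $\eps$ and loss $\eps_0$, and the target risk is the same. Our lower bounds then show that $\Omega(B^2/\eps_1^2)$ labels and landmarks are necessary, which matches \cite{KJ} for constant $\delta$.

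\section{Conclusion}
We have determined the label complexity of regression with good similarity functions up to a logarithmic factor, and the number of landmarks that a predictor needs up to a constant. Both results rest on the fact that the utility guarantee tolerates unbiased noise on the scale of the tube. We do not know whether the factor $\mathsf L$ in the label bound can be replaced by $\log(2/\delta)$. We have not optimized constants or tested the algorithms empirically. It would also be of interest to know whether the margin model for ordinal regression allows similar savings.

\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proofs of supplementary theorems}\label{app:supp}
We need two general tools. The first is a standard martingale inequality. The second analyzes the landmarking step.

\begin{lem}[Second-order martingale bound, cf.\ \cite{CMS}]\label{lem:mart}
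Let $Y_1,\dots,Y_n$ be adapted to a filtration, and let $\E_t$ denote expectation given the past before time $t$. Let $\lambda,L>0$, with $|\lambda Y_t|\le1/2$ for all $t$. With probability at least $1-2e^{-L}$,
\[
\Big|\sum_t(Y_t-\E_tY_t)\Big|\le\lambda\sum_tY_t^2+\frac L\lambda.
\]
In particular, if $0\le Y_t\le c$, then with that probability
\[
\sum_tY_t\le2\sum_t\E_tY_t+4cL\qquad\text{and}\qquad\sum_t\E_tY_t\le2\sum_tY_t+2cL.
\]
\end{lem}
\begin{proof}
We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Hence $\E_t\exp(\lambda(Y_t-\E_tY_t)-\lambda^2Y_t^2)\le1$. Apply Markov's inequality to the product of these exponentials, and repeat for $-Y_t$. For the last claim take $\lambda=1/(2c)$.
\end{proof}

\begin{lem}[Reweighted landmarks]\label{lem:land}
Let $\eps=1\le B$, let $K$ be $(\eps_0,B)$-good, and let $0<\theta\le1/200$. Put $L=\log(2d/\delta)$ and assume $d\ge(56B)^2L$. With probability at least $1-\delta$ over the landmarks, there is $\va$ with $\|\va\|\le2B$ whose residual $u_0=\ip{\va}{\Psi(x)}-y(x)$ satisfies
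\begin{align}
\E\,\psi(u_0)&\le1+(1+100\theta)\eps_0+C(B+\theta B^2)L/d,\label{eq:land1}\\
\E\max\{|u_0|,\tfrac12\}&\le1+\eps_0+CBL/d.\label{eq:land2}
\end{align}
\end{lem}
\begin{proof}
Let $w,f$ be as in Definition~\ref{def:good}. Put $u=f-y$ and $\chi=\sgn(u)\ind{|u|\ge5/8}$. Plain sampling leaves an error of order $B/\sqrt d$ in the direction $\chi$. We reduce it by tilting the weights, as with a control variate. Define
\[
V(x')=w(x')\,\E_x[\chi(x)K(x,x')],\quad T=V-\E V,\quad \nu^2=\E T^2,\quad
\lambda=\min\Big\{\frac1{2B},\frac{3\sqrt{L/d}}{\nu}\Big\},
\]
with $\lambda=1/(2B)$ if $\nu=0$. Since $|V|\le B$, we have $0\le1-\lambda T\le2$. Set $a_i=(1-\lambda T(x'_i))w(x'_i)/\sqrt d$ and $e(x)=\ip{\va}{\Psi(x)}-f(x)$. Then $\|\va\|\le2B$, $|e|\le3B$ and $u_0=u+e$.

We have $\E_x[\chi e]=\frac1d\sum_iZ(x'_i)$, where $Z=T(1-\lambda V)$. Here $\E Z=-\lambda\nu^2$ and $|Z|\le\frac32|T|\le3B$. By Bernstein's inequality, with probability at least $1-\delta/2$,
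\begin{equation}\label{eq:lin}
\E_x[\chi e]\le-\lambda\nu^2+3\nu\sqrt{L/d}+4BL/d\le9BL/d.
\end{equation}
For the last step, the first two terms cancel if $\lambda<1/(2B)$. Otherwise their sum is at most $9BL/(2d)$, by maximizing over $\nu$.

For fixed $x$, the mean of $e(x)$ over the landmarks has magnitude at most $\lambda\nu B\le3B\sqrt{L/d}$. Hoeffding's inequality then gives $\P[|e(x)|>7B\sqrt{L/d}]\le2e^{-2L}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:small}
|e(x)|\le7B\sqrt{L/d}\le\tfrac18\quad\text{outside a set of $\D$-measure at most }1/d.
\end{equation}

We claim that $|e|\le1/8$ implies
\begin{equation}\label{eq:point}
\begin{split}
\psi(u+e)&\le1+(1+100\theta)\ell_1(u)+\chi e+100\theta e^2,\\
\max\{|u+e|,\tfrac12\}&\le1+\ell_1(u)+\chi e.
\end{split}
\end{equation}
If $|u|<5/8$, then $\chi=0$ and $|u+e|\le3/4$, so both left sides are at most $1$. If $|u|\ge5/8$, then $|u+e|=|u|+\chi e\ge1/2$ and $\Lambda(u+e)\le4\big||u|-1\big|+4e^2$. The claim follows because $100\theta\le1$.

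On the exceptional set in \eqref{eq:small}, compare with the case $e=0$. The function $\psi$ without its indicator term is $2$-Lipschitz, and $|e|\le3B$. So \eqref{eq:point} holds there if we delete the $e^2$ term and add $10B$ to both right sides. Taking expectations and using \eqref{eq:lin} and \eqref{eq:small} finishes the proof.
\end{proof}

\section{Gradient Descent with Large Steps}
In this section the hypotheses of Theorem~\ref{thm:sgd} are in force, and
\[
\sigma=\frac1{100},\qquad\beta=\frac{\theta}{100M^2},\qquad L=\log\frac{20n}{\delta}.
\]

\subsection{A one-step inequality}
For an example $(\vz,y)$ put
\[
p_0=\ip{\va}{\vz},\quad u_0=p_0-y,\quad s=\sgn(u_0),\quad b=\ind{\tfrac12\le|u_0|\le2},\quad\Lambda=\Lambda(u_0).
\]
Note that $|p_0|\le M-1$, that $\Lambda\le1$ when $b=1$, and that $\Lambda\ge1/4$ when $b=0$. For reals $p,e,\mu$ define
\begin{gather*}
u=p-y,\qquad\Delta=p-p_0-e,\qquad T=(|p|-M)_+,\qquad r=\Gamma(p,y)-b(s+\theta e),\\
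X=|u|-|u_0|-se-b(s+\theta\mu)\Delta,\\
Q=6\sigma\ind{|u_0|<\tfrac12}+12\theta\min\{\Lambda,M\}+\tfrac\theta3b\mu^2.
\end{gather*}
Let $\bar X,\bar r,\bar\Delta$ be the values of $X,r,\Delta$ when $p$ is replaced by $[p]_M$.

\begin{lem}\label{lem:step}
If $|e|\le3\sigma$ and $|\mu|\le2\sigma$, then $X\le\bar X+3T$, $|\bar X|\le6M$, $T\le|\Delta|$, and
\begin{equation}\label{eq:step}
r\Delta-\eta r^2\ge\bar X+\beta\bar X^2+6T-Q.
\end{equation}
If $b=1$, then also $r\Delta-\eta r^2\ge-12\theta\Lambda$.
\end{lem}
\begin{proof}
The first claim holds because $X$ is $3$-Lipschitz in $p$, and the third because $|p_0+e|\le M$. For the second, note that $|\bar\Delta|\le2M$. At $\Delta=0$ we have $X=0$ if $b=1$, and $|X|\le6\sigma$ if $b=0$. In the latter case $X$ is $1$-Lipschitz in $p$. Hence $|\bar X|\le6M$ in both cases.

We next reduce \eqref{eq:step} to the case $|p|\le M$. We have $|\bar r|\le3$. If $p>M$, then $\Delta=\bar\Delta+T$, $\bar\Delta\ge0.97$ and $7\le\bar r+10\le r\le13$. Therefore
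\[
r\Delta-\eta r^2\ge\bar r\bar\Delta+9.7+7T-169\eta\ge\bar r\bar\Delta-\eta\bar r^2+6T.
\]
The case $p<-M$ is symmetric. So assume $|p|\le M$. Then $T=0$, $X=\bar X$, and $\eta r^2+\beta X^2\le9\eta+0.36\theta\le\theta$. It is thus sufficient, in any given case, to prove
\begin{equation}\label{eq:suff}
r\Delta-X\ge\theta-Q.
\end{equation}

{\bf The case $b=0$.} Let $\phi(u)=\frac12(|u|-1)^2$ for $|u|\le3$ and $\phi(u)=2|u|-4$ otherwise. This function is $2$-Lipschitz, and $0\le\phi(u)\le\frac12+2|u|$. The function $h(u)=|u|+\theta\phi(u)$ is convex, and $r$ is a subgradient of $h$ at $u$. Also $|u_0+e|\le|u_0|+se+6\sigma\ind{|u_0|<\frac12}$. Hence
\[
r\Delta\ge h(u)-h(u_0+e)\ge X-6\sigma\ind{|u_0|<\tfrac12}-\theta\min\{1+2|u_0|,4M\}.
\]
When $b=0$ we have $2+2|u_0|\le12\Lambda$. Since also $1+4M\le12M$, we get \eqref{eq:suff}.

{\bf The case $b=1$.} The argument below is valid for either value of $\sgn(0)$, so by symmetry we may take $s=1$. Then $X=|u|-u-\theta\mu\Delta$ and $u_0+e\in[0.47,2.03]$. There are three subcases.

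(i) Suppose $\sgn(u)=1$ and $u\le3$. Put $\tau=u_0-1$, so that $\tau^2=\Lambda\le1$ and $r=\theta(\tau+\Delta)$. Then
\[
r\Delta-X=\theta(\Delta^2+\tau\Delta+\mu\Delta)\ge\theta\big(\tfrac18\Delta^2-2\tau^2-\tfrac13\mu^2\big),
\]
using $\tau\Delta\ge-\frac18\Delta^2-2\tau^2$ and $\mu\Delta\ge-\frac34\Delta^2-\frac13\mu^2$. Moreover $\eta r^2+\beta X^2\le\frac\theta8(\tau^2+\Delta^2)$. This gives \eqref{eq:step} directly.

(ii) Suppose $u>3$. Then $\Delta\ge0.97$ and $r\Delta-X=\theta(2-e+\mu)\Delta\ge\theta$, which gives \eqref{eq:suff}.

(iii) Suppose $\sgn(u)=-1$. Then $\Delta=-(|u|+u_0+e)$ and
\[
r\Delta-X=2(u_0+e)+\theta|\Delta|\big(\min\{|u|,3\}-1+e-\mu\big).
\]
The last bracket is at least $-1.05$. It is negative only if $|u|\le1.05$, and then $|\Delta|\le3.08$. So $r\Delta-X\ge0.94-3.3\theta\ge\theta$, which gives \eqref{eq:suff}.

For the final claim, note that $r$ and $\Delta$ do not depend on $\mu$. Apply \eqref{eq:step} with $\mu=0$, for which $b=1$ implies $\bar X\ge0$.
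\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}
Write $R(\vw)=\E|\ip{\vw}{\vz}-y|$ and $\bar\Lambda=\E\Lambda$. A subscript $t$ refers to the $t$-th example, and $\E_t$ is expectation given the first $t-1$ examples.

{\bf Step 1: The moving comparator.} Let $\vG=\E[s\vz]$ and $A=\E[b\,\vz\vz^\top]$. Let $\vm$ minimize the convex function $\ip{\vG}{\vm}+\frac\theta2\ip{\vm}{A\vm}$ over $\|\vm\|\le2\sigma$, and let $\vq=\vG+\theta A\vm$ be the gradient there. Optimality gives $\ip{\vq}{\vm}=-2\sigma\|\vq\|$. Put $\mu=\ip{\vm}{\vz}$ and
\[
\vg=\E[b(s+\theta\mu)\vz]=\vq-\E[(1-b)s\vz],\qquad\text{so that}\quad\|\vg\|\le\min\{2,\ \|\vq\|+4\bar\Lambda\}.
\]
For the analysis only, define
\[
\vxi_1=\vm,\qquad e_t=\ip{\vxi_t}{\vz_t},\qquad\vxi_{t+1}=\vxi_t-\eta\big(b_t(s_t+\theta e_t)\vz_t-\vg\big).
\]
Let $\vv_t=\vw_t-\va-\vxi_t$. We use the quantities of Lemma~\ref{lem:step} with $p=\ip{\vw_t}{\vz_t}$, $e=e_t$ and $\mu=\mu_t$. Then $\Delta_t=\ip{\vv_t}{\vz_t}$, and the definitions give
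\begin{align}
\vv_{t+1}&=\vv_t-\eta(r_t\vz_t+\vg),\label{eq:v}\\
R(\vw_t)&=\E|u_0|+\ip{\vG}{\vxi_t}+\ip{\vg}{\vv_t}+\E_tX_t.\label{eq:risk}
\end{align}
Expand $\|\vv_{t+1}\|^2$ in \eqref{eq:v}, sum over $t$, and use $\|\vv_1\|\le M$. This yields
\begin{equation}\label{eq:regret}
\sum_t\big(r_t\Delta_t-\eta r_t^2+\ip{\vg}{\vv_t}\big)\le\frac{M^2}{2\eta}+n\eta\|\vg\|^2.
\end{equation}

{\bf Step 2: The noise is small in each fixed direction.} Let $P_j=I-\eta\theta b_j\vz_j\vz_j^\top$, which is a contraction. We have
\[
\vxi_{j+1}-\vm=P_j(\vxi_j-\vm)-\eta\big(b_j(s_j+\theta\mu_j)\vz_j-\vg\big).
\]
Fix $t$ and a vector $\vc$ with $\|\vc\|\le1$. Define $\vc_t=\vc$, $\vc_{j-1}=P_j\vc_j$ and $Y_j=b_j(s_j+\theta\mu_j)\ip{\vc_j}{\vz_j}$. Unrolling the recursion gives
\[
\ip{\vc}{\vxi_{t+1}-\vm}=-\eta\sum_{j\le t}\big(Y_j-\ip{\vc_j}{\vg}\big).
\]
The vector $\vc_j$ depends only on examples $j+1,\dots,t$. So the summands are martingale differences when read in reverse order. Moreover $|Y_j|\le2$, and
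\[
\|\vc_{j-1}\|^2\le\|\vc_j\|^2-\eta\theta b_j\ip{\vc_j}{\vz_j}^2,
\]
which implies $\sum_jY_j^2\le4/(\eta\theta)$. Apply Lemma~\ref{lem:mart} with $\lambda=\sigma\theta/8$ and with $3L$ in place of $L$. With probability at least $1-2e^{-3L}$,
\begin{equation}\label{eq:noise}
|\ip{\vc}{\vxi_{t+1}-\vm}|\le\frac\sigma2+\frac{24\eta L}{\sigma\theta}\le\sigma.
\end{equation}

Let $I_t=\ind{|e_t|\le3\sigma}$. Since $\vz_t$ is independent of $\vxi_t$, \eqref{eq:noise} gives $\P[I_t=0]\le2e^{-3L}$. By a union bound and Markov's inequality, the following all hold except with probability $2(2n+1+n^2)e^{-3L}\le e^{-L}$:
\begin{equation}\label{eq:good}
\begin{gathered}
I_t=1\quad\text{and}\quad|\ip{\vq}{\vxi_t-\vm}|\le\sigma\|\vq\|\quad\text{for all }t\le n,\\
|\ip{\vm}{\vxi_{n+1}-\vm}|\le1,\qquad\sum_t\E_t[1-I_t]\le1/n.
\end{gathered}
\end{equation}
We will use Lemma~\ref{lem:mart} five more times, each time with parameter $L$. The total failure probability is at most $11e^{-L}\le\delta$. The rest of the proof takes place on the event that \eqref{eq:good} and these five bounds hold.

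Put $W_t=b_t(s_t+\theta e_t)\mu_t$. The bounds $\|\vw_t\|\le n$ and $\|\vxi_t\|\le n$ hold surely, so $|W_t|$ and $|X_t|$ are always at most $C(M+n)$. By \eqref{eq:good}, inserting the factor $I_t$ inside the expectations changes each of $\sum_t\E_tW_t$ and $\sum_t\E_tX_t$ by at most $CM$.

{\bf Step 3: The linear effect of the noise.} We have
\[
\E_tW_t=\ip{\vm}{\vg}+\theta\ip{A\vm}{\vxi_t-\vm},\qquad
\ip{\vm}{\vxi_{t+1}-\vxi_t}=\eta\big(\ip{\vm}{\vg}-W_t\big).
\]
Since $\vG=\vq-\theta A\vm$, it follows that
\[
\ip{\vG}{\vxi_t}=-2\sigma\|\vq\|-\theta\ip{\vm}{A\vm}+\ip{\vq}{\vxi_t-\vm}+(W_t-\E_tW_t)+\frac1\eta\ip{\vm}{\vxi_{t+1}-\vxi_t}.
\]
Apply Lemma~\ref{lem:mart} to $I_tW_t$ with $\lambda=\theta/24$, noting that $|I_tW_t|\le2b_t|\mu_t|$. The last term telescopes, and $L/\theta\le1/\eta$. We obtain
\begin{equation}\label{eq:linear}
\sum_t\ip{\vG}{\vxi_t}\le-n\sigma\|\vq\|-n\theta\ip{\vm}{A\vm}+\frac\theta6\sum_tb_t\mu_t^2+\frac{CM}\eta.
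\end{equation}

{\bf Step 4: A bound on $\|\vv_t\|$.} Consider the $1$-Lipschitz function $\sqrt{1+\|\vv\|^2}$. If $b_t=1$, the last claim of Lemma~\ref{lem:step} gives $\|\vv_t-\eta r_t\vz_t\|^2\le\|\vv_t\|^2+24\eta\theta\Lambda_t$. If $b_t=0$, then $|r_t|\le12$ and $\Lambda_t\ge1/4$. In either case the update \eqref{eq:v} increases the function by at most $48\eta\min\{\Lambda_t,1\}+\eta\|\vg\|$. Lemma~\ref{lem:mart} gives $\sum_t\min\{\Lambda_t,1\}\le2n\bar\Lambda+4L$. Therefore, for all $t$,
\[
\|\vv_t\|\le D:=3M+\eta n\big(100\bar\Lambda+\|\vq\|\big).
\]
The number $D$ is not random.

{\bf Step 5: From the sample to the distribution.} Apply Lemma~\ref{lem:mart} to $I_t\bar X_t$ with $\lambda=\beta$. Apply it also to $I_tT_t\ind{\|\vv_t\|\le D}$, which lies in $[0,D]$ by Lemma~\ref{lem:step}. The last indicator is determined by the past, and it equals $1$ by Step 4. Using Lemma~\ref{lem:step} in the first and third lines, we get
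\begin{align}
\sum_t\E_tX_t&\le\sum_t\E_t[I_t\bar X_t]+3\sum_t\E_t[I_tT_t]+CM\notag\\
&\le\sum_t\big(\bar X_t+\beta\bar X_t^2+6T_t\big)+\frac L\beta+6DL+CM\notag\\
&\le\sum_t\big(r_t\Delta_t-\eta r_t^2+Q_t\big)+6DL+\frac{CM^2}\eta.\label{eq:batch}
\end{align}
Finally, the variables $Q_t+\frac\theta6b_t\mu_t^2$ are i.i.d.\ and lie in $[0,M]$. Since $\E[b\mu^2]=\ip{\vm}{A\vm}$, Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:cost}
\sum_t\big(Q_t+\tfrac\theta6b_t\mu_t^2\big)\le n\big(12\sigma\P[|u_0|<\tfrac12]+24\theta\bar\Lambda+\theta\ip{\vm}{A\vm}\big)+4ML.
\end{equation}

{\bf Step 6: Summation.} Sum \eqref{eq:risk} over $t$ and insert \eqref{eq:regret}, \eqref{eq:linear}, \eqref{eq:batch} and \eqref{eq:cost}. The terms in $\ip{\vm}{A\vm}$ cancel. Because $\eta L\le10^{-6}\theta$,
\[
n\eta\|\vg\|^2+6DL\le18ML+n\eta L\big(8\|\vq\|+608\bar\Lambda\big)\le18ML+n\sigma\|\vq\|+n\theta\bar\Lambda,
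\]
so the terms in $\|\vq\|$ cancel too. What remains is
\[
\frac1n\sum_tR(\vw_t)\le\E|u_0|+12\sigma\P[|u_0|<\tfrac12]+25\theta\bar\Lambda+\frac{CM^2}{\eta n}\le\E\psi(u_0)+\frac{CM^2}{\eta n}.
\]
Convexity of $R$ completes the proof.\qed

\section{Regression with Similarity Functions}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:psd}}
If $\eps_0>\eps$, then $\zeta=\eps$ and the claim follows from the upper bound in Theorem~\ref{thm:sparse}, which is proved independently in Appendix~\ref{app:sparse}. Otherwise rescale so that $\eps=1$. Then $\max\{\eps_0,\eps_1\}\le\zeta\le1\le B$. Run Algorithm~\ref{alg} with
\[
\theta=\frac{\eps_1}{400\zeta},\qquad M=2B+1,\qquad\eta=\frac{10^{-6}\theta}{\log(40n/\delta)}.
\]
Apply Lemma~\ref{lem:land}, and then Theorem~\ref{thm:sgd} conditionally on the landmarks, each with failure probability $\delta/2$. Since $100\theta\eps_0\le\eps_1/4$, we get
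\[
R(\hat f)\le1+\eps_0+\frac{\eps_1}4+C\Big(B+\frac{\eps_1B^2}\zeta\Big)\frac{\log(4d/\delta)}d+\frac{CB^2\zeta\log(40n/\delta)}{\eps_1n}.
\]
Take $d=\lceil C'(B^2/\zeta+B/\eps_1)\mathsf L\rceil$ and $n=\lceil C'B^2\zeta\mathsf L/\eps_1^2\rceil$. Both logarithms above are $O(\mathsf L+\log C')$. So for a large absolute constant $C'$, the hypothesis on $d$ in Lemma~\ref{lem:land} holds, and each of the last two terms is at most $\eps_1/4$. Undoing the rescaling proves the theorem.

For the corollary, rescale in the same way. Run Step~\ref{step:sgd} on the canonical feature map of $K$, with $\zeta=\max\{\eps_0,\eps_1\}$, with $\theta$ and $\eta$ as above, and with $M$ equal to the rescaled norm bound plus one. By \eqref{eq:point} with $e=0$, the given function has $\psi$-loss at most $1+\eps_0+\eps_1/4$. Theorem~\ref{thm:sgd} then gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
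Both parts use one construction. Given $\alpha\in(0,\eps]$, let $N$ be the largest odd integer not exceeding $B^2/(8\alpha^2)$. Then $N\ge B^2/(16\alpha^2)$. A point is a pair $(i,\omega)$. It consists of a class $i\in\{0,\dots,N\}$ and an independent uniform vector $\omega\in\{\pm1\}^N$. With the convention $\omega_0=0$, let
\[
K((i,\omega),(i',\omega'))=\tfrac12(\omega'_i+\omega_{i'}).
\]
For $\tau\in\{\pm1\}^N$, with $\tau_0=0$, take $w(i',\omega')=B'\sgn\ip{\tau}{\omega'}$. By symmetry,
\[
f(i,\omega)=\frac{B'\tau_i}{2N}\,\E|\ip{\tau}{\omega'}|.
\]
Khinchin's inequality \cite{Sza} states that $\E|\ip{\vc}{\omega'}|\ge\|\vc\|/\sqrt2$ for every $\vc$. Hence some $B'\le B$ gives $f(i,\omega)=\alpha\tau_i$. We draw $\tau$ uniformly. Neither $K$ nor $\D$ will depend on it.

\medskip\noindent{\bf Part 1: All learners.} We follow the classical scheme for classification lower bounds \cite{DL}, and allow random labels at first. Take $\alpha=\eps$ and
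\[
\eps_0'=(\eps_0-\tfrac{\eps_1}2)_+,\qquad\kappa=\min\{\eps_0',\tfrac\eps4\},\qquad p=\frac{\kappa+4\eps_1}\eps\le\frac12,\qquad\lambda=\frac{4\eps_1}{\kappa+4\eps_1}.
\]
Each class $i\ge1$ has mass $p/N$. Its label is $2\eps\tau_i$ with probability $(1+\lambda)/2$, and $-2\eps\tau_i$ otherwise. Class $0$ has mass $1-p$. Its label has a uniform sign and magnitude $\eps+(\eps_0'-\kappa)/(1-p)$. The $\eps$-insensitive loss of $f$ is $p\eps(1-\lambda)+\eps_0'-\kappa=\eps_0'$.

Given a hypothesis $\hat f$, let $t_i\in[-1,1]$ be the mean of $[\hat f]_{2\eps}/(2\eps)$ on class $i$, and let $U=\frac1N\sum_{i\ge1}\tau_it_i$. Then
\[
R(\hat f)\ge(1-p)\eps+\eps_0'-\kappa+2p\eps(1-\lambda U)=\eps+\eps_0'+4\eps_1-8\eps_1U.
\]
Flipping one $\tau_i$ gives two laws for a single example whose Hellinger affinity is
\[
1-\frac pN\big(1-\sqrt{1-\lambda^2}\big)\ge1-\frac{p\lambda^2}N.
\]
So the two laws of the whole sample are at total variation distance at most $\sqrt{2np\lambda^2/N}$, and this quantity bounds $\E U$. Suppose $n\le N/(128p\lambda^2)$. Then $\E U\le1/8$. Since $U\ge-1$, Markov's inequality gives $\P[U\le1/4]\ge1/10$. On that event $R(\hat f)\ge\eps+\eps_0+\frac32\eps_1$.

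We now make the labels deterministic. Replace each point by $J$ equally likely copies, on which $K$ and $w$ are unchanged, and draw the label of each copy independently, once and for all. The bound above for random labels applies to this larger domain as well. We may assume that $\hat f$ is clipped to the range of the labels. As $J\to\infty$, the probability that the sample repeats a copy tends to zero. The unseen labels are independent of $\hat f$, given $\tau$ and the sample. So by Chebyshev's inequality, the risk of $\hat f$ and the loss of $f$ differ from their random-label values by $o(1)$ in probability.

If $\eps_0'=0$, the loss of $f$ is exactly zero. Otherwise $\eps_0'<\eps_0$. Hence, with probability at least $1/10-o(1)$, the instance is $(\eps_0,B)$-good and the learner fails. Some fixed good instance then has failure probability above $1/20$. We conclude that
\[
n>\frac N{128p\lambda^2}=\Omega\Big(\frac{B^2(\kappa+4\eps_1)}{\eps\eps_1^2}\Big).
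\]
Part 1 follows because $\kappa+4\eps_1\ge\frac14\min\{\eps_0+\eps_1,\eps\}$.

\medskip\noindent{\bf Part 2: Linear predictors on random landmarks.} Take $\alpha=4\eps_1$, let $i$ be uniform on $\{1,\dots,N\}$, and let $y=Y\tau_i$ with $Y=\eps+4\eps_1$. This instance is $(0,B)$-good. Let $\vo_i\in\{\pm1\}^d$ list the $i$-th coordinates of the sign vectors of the landmarks. The $\vo_i$ are independent and uniform. The mean prediction on class $i$ is $\pi_i=\ip{\va}{\vo_i}/(2\sqrt d)$, so Jensen's inequality gives $R(\hat f)\ge\frac1N\sum_i|Y\tau_i-\pi_i|$. Success means $R(\hat f)\le Y-3\eps_1$, which therefore implies
\begin{equation}\label{eq:succ}
\sum_i\tau_i\pi_i\ge3\eps_1N\qquad\text{and}\qquad\frac1N\sum_i|\pi_i|\le2Y.
\end{equation}

Let $S$ be the set of classes in the labeled sample. We consider three events.
\begin{enumerate}
\item[(a)] $\|\sum_{i\in S}\tau_i\vo_i\|^2\le4nd$. By Markov's inequality this has probability at least $3/4$.
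\item[(b)] Either $d>N/1600$, or $\frac1N\sum_i|\ip{\vc}{\vo_i}|\ge\|\vc\|/2$ for all $\vc$. Symmetrization and contraction \cite{LT} give
\[
\E\sup_{\|\vc\|\le1}\Big(\E|\ip{\vc}{\vo_1}|-\frac1N\sum_i|\ip{\vc}{\vo_i}|\Big)\le2\sqrt{d/N}.
\]
By Khinchin's and Markov's inequalities, (b) has probability at least $3/4$.
\item[(c)] $\sum_{i\notin S}\tau_i\pi_i\le0$. Given the learner's data and coins, the signs in this sum are uniform. So (c) has conditional probability at least $1/2$.
\end{enumerate}
Events (a) and (b) are determined by the data, so all three hold together with probability at least $1/4$. Hence there is an outcome on which they hold and the learner succeeds. On it, \eqref{eq:succ}, (a) and (c) give $\|\va\|\sqrt n\ge3\eps_1N$, that is,
\[
n\|\va\|^2=\Omega(B^4/\eps_1^2).
\]
This proves the bound in terms of $\rho$. If $d\le N/1600$, then \eqref{eq:succ} and (b) give $\|\va\|\le8Y\sqrt d\le10\eps\sqrt d$, and the bound on $nd$ follows. If $d>N/1600$, then $d=\Omega(B^2/\eps_1^2)$, and Part 1 gives $n=\Omega(B^2/(\eps\eps_1))$. The bound on $nd$ follows again, because $\eps_1\le\eps$.\qed

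\section{Sparse Regression with Similarity Functions}\label{app:sparse}
We prove the two halves of Theorem~\ref{thm:sparse} in turn.

\medskip\noindent{\bf Part 1: Utility.} Rescale so that $\eps=1$. The learner first fits a dense predictor using a tube of half the width. It then samples sparse versions of that predictor and selects one by validation. We allow failure probability $\delta/4$ in each of four steps.

Draw $d=O((B^2+B/\eps_1)\mathsf L)$ landmarks, enough to make the last term of \eqref{eq:land2} at most $\eps_1/8$. Minimize the empirical $\ell_{1/2}$ loss over $\|\va\|\le2B$. For a $1$-Lipschitz loss and features of norm at most $1$, this minimizer has excess risk $O(B\sqrt{\log(2/\delta)/n})$ by the Rademacher bound of \cite{KST}. No bound on the labels is needed, since we may subtract the loss of the zero predictor. As $\max\{|u|,\frac12\}=\ell_{1/2}(u)+\frac12$, we obtain from $O(B^2\mathsf L/\eps_1^2)$ labels a predictor $f_1=\sum_ic_iK(\cdot,x'_i)$ with
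\[
\sum_i|c_i|\le2B,\qquad\E\max\{|f_1-y|,\tfrac12\}\le1+\eps_0+\eps_1/4.
\]
If all $c_i$ vanish, we are done. Otherwise let $k=\lceil32B^2\log(8/\eps_1)\rceil$, draw indices $i_1,\dots,i_k$ independently with probabilities proportional to $|c_i|$, and set
\[
\tilde f=\frac{\sum_i|c_i|}k\sum_{j=1}^k\sgn(c_{i_j})K(\cdot,x'_{i_j}).
\]
For fixed $x$, the error $e=\tilde f(x)-f_1(x)$ has mean zero, and Hoeffding's inequality gives $\P[|e|>t]\le2\exp(-kt^2/(8B^2))$. Using $t^2\ge t/2$ for $t\ge1/2$, we get
\[
\E(|e|-\tfrac12)_+\le\frac{32B^2}k\exp\Big(-\frac k{32B^2}\Big)\le\frac{\eps_1}8.
\]
For $u\ge1/2$ we have $\E|u+e|=u+2\E(-u-e)_+\le u+\eps_1/4$, and symmetrically for $u\le-1/2$. Since $\E|u+e|$ is convex in $u$, it is at most $\max\{|u|,\frac12\}+\eps_1/4$ for every $u$. Therefore $\E R(\tilde f)\le1+\eps_0+\eps_1/2$.

The risk $R(\tilde f)$ always lies within $2B$ of $\E|y|$. By Markov's inequality, $R(\tilde f)\le1+\eps_0+3\eps_1/4$ with probability at least $\eps_1/(17B)$. So among $\lceil17B\eps_1^{-1}\log(4/\delta)\rceil$ independent candidates, one satisfies this bound with probability $1-\delta/4$. For each candidate, $|\tilde f-y|-|y|$ lies in $[-2B,2B]$. By Hoeffding's inequality, $O(B^2\mathsf L/\eps_1^2)$ fresh labels estimate the means of all these variables to within $\eps_1/8$. The empirically best candidate then has risk at most $1+\eps_0+\eps_1$.

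\medskip\noindent{\bf Part 2: Tightness.} Let $\alpha=6\eps/B\le1/2$ and let $J$ be a large integer. A point is a tuple $(t,s,c,i,\omega)$. The coordinates $t,s\in\{\pm1\}$, $c\in\{0,1\}$ and $i\in\{1,\dots,J\}$ are independent and uniform. Given these, $\omega\in\{\pm1\}^J$ has independent coordinates of mean $\alpha t$. Let $K(x,x')=\frac12(\omega_{i'}+\omega'_i)$ and $w\equiv B$, so that $f(x)=\frac B{2J}\sum_j\omega_j$. Set
\[
y(x)=f(x)+s(\eps+2c\eps_0).
\]
Then $K$ is $(\eps_0,B)$-good. As $J\to\infty$, $tf$ tends to $3\eps$ in probability. Choose $J$ so that $\P[tf<2\eps]\le\eps_1/\eps$.

A hypothesis $\hat f$ on $k$ landmarks is a function of $i$ and of at most $k$ fixed coordinates of $\omega$. In particular it does not depend on $s$ or $c$. Averaging over these two coordinates gives
\[
R(\hat f)=\E\max\{|\hat f-f|,\ \eps+2c\eps_0\}\ge\eps+\eps_0+\frac\eps2\,\P[t\hat f\le0,\ tf\ge2\eps].
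\]
The two laws of one coordinate of $\omega$, given $t=1$ and given $t=-1$, have Kullback--Leibler divergence $\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy} states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. It gives $\P[t\hat f\le0]\ge\frac14e^{-3\alpha^2k}$. So $R(\hat f)\le\eps+\eps_0+\eps_1$ forces $\frac14e^{-3\alpha^2k}\le3\eps_1/\eps$. Since $3\alpha^2=108\eps^2/B^2$, this is the stated bound on $k$.\qed

\end{document}
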